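# Near-optimal Regret from the Diameter Alone when the State Is Hidden

Claude

*Autonomous unpublished manuscript*

## Abstract

Jaksch, Ortner and Auer showed that a finite diameter suffices for learning an unknown Markov decision process with regret of order $\sqrt T$. We prove that, up to a factor $T^{o(1)}$, this remains true when the learner cannot see the state. A single algorithm has regret $T^{1/2+o(1)}$, uniformly over all partially observable MDPs (POMDPs) with a given number of states and a given diameter. The benchmark is the best history-dependent policy. We assume no resets, no observability or identifiability condition, no mixing, and no bound on the span of the bias.

The span is in fact unbounded on this class. In its place we prove that knowing the hidden initial state is worth at most $n^{1/2+o(1)}$ over $n$ steps. The exponent is best possible.

We also let the POMDP change $\ell-1\ge1$ times. The minimax regret is then $\ell^{1/3}T^{2/3+o(1)}$. Thus the rate obtained by periodic restarts, which can be improved to $\sqrt{\ell T}$ for observed states, is optimal for hidden ones.

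**Keywords:** undiscounted reinforcement learning, partial observability, diameter, regret, changing environments

## 1. Introduction

A POMDP $M$ has finite sets $\mathcal S,\mathcal A,\mathcal O$ of states, actions and observations, of sizes $S,A,O$. If action $a$ is taken in state $s$, the next state $s'$ and an observation $o$ are drawn with probability $\theta(s',o|s,a)$. The learner sees $o$ and receives the reward $r(a,o)\in[0,1]$, where the function $r$ is known. Random rewards with finitely many values are covered by making them part of the observation. The learner does not know $\theta$, never sees the state, and cannot reset it.

A *policy* chooses each action, possibly at random, from the history $h_t=(a_1,o_1,\dots,a_t,o_t)$. Write $r_t=r(a_t,o_t)$. Let $V_n(b)$ be the largest expected reward of a policy in $n$ steps when the initial state has distribution $b$. The sequence $\max_sV_n(s)$ is subadditive, so we may set
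$$\rho^*(M):=\lim_{n\to\infty}\tfrac1n\max_sV_n(s)=\inf_n\tfrac1n\max_sV_n(s).$$
No policy has average reward above $\rho^*$. The *regret* of an algorithm $\mathfrak A$ started in state $s$ is
$$\Delta(M,\mathfrak A,s,T):=T\rho^*(M)-\sum_{t=1}^Tr_t .$$

Our only structural assumption is the one introduced by Jaksch et al. (2010).

**Definition 1** *The* diameter *of a POMDP is the diameter of its underlying MDP: the least $D\ge1$ such that, for all states $s\ne s'$, a controller who sees the state can move from $s$ to $s'$ in expected time at most $D$. For fixed $\mathcal A,\mathcal O,r$, we write $\mathcal M(S,D)$ for the class of POMDPs with at most $S$ states and diameter at most $D$.*

The definition does not mention the observations. They may reveal arbitrarily little, different kernels may be indistinguishable, and a good policy may have to preserve hidden information for as long as the process runs.

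For observed states, the analysis of Jaksch et al. (2010) rests on two facts. Optimal values of different states differ by at most $D$, and each transition probability can be estimated by counting. Both fail for hidden states, and we prove a substitute for each. The first says that no policy can get ahead of $\rho^*$ by more than $n^{1/2+o(1)}$ in $n$ steps, except with small probability. The second says that models which agree in experiments of length $n$ fall into few groups which agree in experiments twice as long. Together they give a learner that needs only $T^{o(1)}$ experiments, each of which loses at most $T^{1/2+o(1)}$.

### 1.1 Relation to Previous Work

For MDPs, Jaksch et al. (2010) proved the bound $\tilde O(DS\sqrt{AT})$. Its dependence on the parameters has since been sharpened; see Boone and Zhang (2024) and Zamir et al. (2026). For changing MDPs, Jaksch et al. obtained the rate $\ell^{1/3}T^{2/3}$ by restarting. Wei and Luo (2021) improved this to $\sqrt{\ell T}$ when $\ell$ or $D$ is known.

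The closest setting to ours is that of Even-Dar et al. (2005), who learn in connected POMDPs without resets. We use their idea of approximating a reset by a random walk. Their general convergence rate is exponential in a horizon time of the optimal policy.

The regret bounds we know for average-reward POMDPs need much more structure:

- Azizzadenesheli et al. (2016) obtain $\tilde O(\sqrt T)$ against memoryless policies, under rank and ergodicity conditions.
- Xiong et al. (2022) obtain $\tilde O(T^{2/3})$ against the optimal policy. They require positive, invertible transition matrices and linearly independent observation distributions.
- Jafarnia-Jahromi et al. (2022) give a Bayesian $T^{2/3}$ bound under a consistency assumption.
- Russo et al. (2025a) obtain $\tilde O(\sqrt T)$ for positive transition matrices and a known observation model of full rank. Russo et al. (2025b) also estimate the observation model, by spectral methods.

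Rank conditions likewise underlie the episodic results of Liu et al. (2022). Transition probabilities bounded below by $\eta$ give $D\le1/\eta$, so our class contains the positive models with observed rewards, whatever their rank. In exchange, our constants are very large and our algorithm is not computationally efficient.

Two of our arguments have precedents elsewhere. Section 5 bounds the total information in a hidden variable by the chain rule for relative entropy, as is done for reputation games (Gossner, 2011). The induction on width in Section 6 is inspired by the coin problem for branching programs (Brody and Verbin, 2010; Steinberger, 2013; Chattopadhyay et al., 2018). Those results do not apply directly, because a policy has unbounded memory.

## 2. Results

The sets $\mathcal A,\mathcal O$ and the function $r$ are fixed throughout, and constants may depend on $A$ and $O$. Logarithms are natural.

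**Theorem 2** *There is an algorithm $\mathfrak A$, which knows only $\mathcal A$, $\mathcal O$ and $r$, with the following property. For all $S$, $D$ and $\kappa>0$ there is a constant $C$ such that*
$$\mathbb E[\Delta(M,\mathfrak A,s,T)]\le C\,T^{1/2+\kappa}$$
*for every $M\in\mathcal M(S,D)$, every initial state $s$ and every $T$.*

The constant does not depend on $M$. In particular, the bound covers models chosen as a function of $T$, with signals as weak and hidden modes as slow as the horizon allows. Exponential growth of $C$ in $S$ cannot be avoided, because of combination locks (Krishnamurthy et al., 2016).

The next result replaces the bound of $D$ on the span of the values.

**Theorem 3** *For all $S$, $D$ and $\kappa>0$ there is an explicit constant $C_0$ such that the following holds with $\Phi(n):=C_0n^{1/2+\kappa}$. For every $M\in\mathcal M(S,D)$, every policy, every initial distribution and all integers $n\ge1$, $i\ge0$,*
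$$\mathbb P\Big\{\max_{0\le t\le n}\ \sum_{u=1}^t(r_u-\rho^*)\ge(i+1)\Phi(n)\Big\}\le2^{-i}.$$
*In particular, the maximum has expectation at most $3\Phi(n)$.*

**Corollary 4** *There is an explicit constant $C_1=C_1(S,D,\kappa)$ such that $|V_n(b)-n\rho^*|\le C_1n^{1/2+\kappa}$ for all $M\in\mathcal M(S,D)$, all $b$ and all $n$.*

So $\rho^*$ can be approximated to any prescribed accuracy by finite-horizon planning. For general POMDPs, approximating the optimal average reward is undecidable (Madani et al., 2003).

The exponent $1/2$ in Theorem 2 and Corollary 4 cannot be lowered, even when there is no model to learn.

**Theorem 5** *For every $T$ there is a POMDP with $S=A=O=D=2$ in which every algorithm, even one that knows the model, has expected regret at least $\sqrt T/16$ from a uniformly random initial state.*

Finally, let the kernel change at most $\ell-1$ times, at steps that are fixed in advance but unknown. Regret is now $\sum_{t\le T}(\rho^*(t)-r_t)$, where $\rho^*(t)$ belongs to the POMDP in force at step $t$.

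**Theorem 6** *Let $\ell\ge2$ and $T\ge4\ell$.*

*(a) If all the POMDPs belong to $\mathcal M(S,D)$, restarting $\mathfrak A$ every $\lceil(T/\ell)^{2/3}\rceil$ steps gives expected regret at most $C_2\,\ell^{1/3}T^{2/3}(T/\ell)^\kappa$, where $C_2=C_2(S,D,\kappa)$.*

*(b) Every algorithm has expected regret at least $\ell^{1/3}T^{2/3}/1500$ on some changing POMDP with $S=A=O=D=2$.*

A single change therefore raises the minimax exponent from $1/2$ to $2/3$. This does not happen for observed states.

## 3. The StopLoss Algorithm

We first give an algorithm that knows $S$, $D$, $T$ and $\kappa\in(0,1]$. "Large $T$" means that $T$ exceeds a threshold depending only on $S,A,O,D$ and the exponents under discussion.

We may assume that there are exactly $S$ states. Otherwise, split one state into identical copies that are entered with equal probability. This changes nothing observable, and the new diameter is at most $S(D+1)$.

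Set
$$p:=(2ADS)^{-S},\qquad \varepsilon:=p/1200,\qquad k:=\lceil\log^2T\rceil .$$

### 3.1 Shuffling

A *lazy step* does nothing with probability $1/2$, using no time. Otherwise it plays a uniformly random action.

**Lemma 7** *After $S$ lazy steps from any state, every state has probability at least $p$.*

**Proof** Consider the states reachable from $s$ along transitions that have probability at least $1/(DS)$ under some action. If this set were not all of $\mathcal S$, each step would leave it with probability at most $(S-1)/(DS)$. Leaving would then take more than $D$ steps in expectation, a contradiction. So every state is reached from $s$ by fewer than $S$ such transitions. A lazy step makes each of them, or stays put, with probability at least $1/(2ADS)$. ∎

Consequently the lazy chain has a stationary distribution with all entries at least $p$. A *shuffle* consists of $Sk$ lazy steps. It brings the state within total variation distance $(1-p)^k$ of that distribution.

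### 3.2 Experiments and Models

A *word* is a finite sequence of action-observation pairs. A *stopping rule* is a nonempty set $\mathcal L$ of words that contains every contiguous subword of each of its members. The algorithm uses the rules
$$\mathcal L(g,x):=\{h:\ \text{every contiguous subword $h'$ of $h$ has total reward at least } g|h'|-x\}.$$

An *experiment* with horizon $n$ first shuffles. It then follows a deterministic policy $\pi$, starting from the empty history, until the history leaves $\mathcal L$ or has length $n$. The history at that moment is the *outcome*.

A word is *admissible* if it has length at most $n$ and all its proper prefixes lie in $\mathcal L$. An admissible word is *terminal* if it has length $n$ or is not in $\mathcal L$. Every contiguous subword of an admissible word is admissible.

A *model* consists of a kernel and an initial distribution. We denote it by $\theta$ and regard it as a point of $\mathbb R^d$, where $d=S^2AO+S$. Let $N:=T^2$. Let $\Theta$ be the set of models whose entries are positive multiples of $1/N$ and whose initial probabilities are at least $p/2$. Then $|\Theta|\le T^{2d}$. Write $P^\pi_\theta$ for the law of the outcome under $\theta$, and set
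$$\operatorname{dist}_n(\theta,\theta'):=\max_\pi\operatorname{TV}(P^\pi_\theta,P^\pi_{\theta'}).$$

Rounding the true kernel and the stationary distribution gives a model $\theta^*\in\Theta$ with error $O(1/N)$ per step. Hence, for large $T$:

> **(R)** Whatever happened before it, an experiment with horizon at most $T$ has an outcome whose law is within total variation distance $\varepsilon/2$ of $P^\pi_{\theta^*}$.

The following theorem is the reason that few experiments suffice.

**Theorem 8** *For every $\kappa>0$ and all large $T$, the following holds for every stopping rule and every $0\le n\le T$. If $U\subseteq\Theta$ has $\operatorname{dist}_n$-diameter at most $6\varepsilon$, then $U$ can be partitioned into at most $T^\kappa$ cells of $\operatorname{dist}_{2n+1}$-diameter at most $\varepsilon$.*

### 3.3 The Algorithm

StopLoss (Figure 1) maintains an upper bound $u$ on $\rho^*$ and pursues a target $g$ slightly below it. It does not try to make its experiments rewarding. It only stops each of them once it falls too far behind the target. Step 4 is a Scheffé tournament (Devroye and Lugosi, 2001), repeated for growing horizons.

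> **StopLoss.** Set $B:=T^{5\kappa}$, $u:=1$, $H:=1$. Until $T$ steps have passed, repeat the following *trial*.
>
> 1. Set $g:=u-B/\sqrt H$.
> 2. Run Pursue$(g,H)$ for $H$ steps. *Abort* as soon as its reward after $t$ steps is below $gt-B\sqrt H$.
> 3. If the trial was aborted, set $u:=g$. Otherwise set $H:=2H$.
>
> **Pursue$(g,H)$.** Use the rule $\mathcal L=\mathcal L(g,27\Phi(H))$. Set $U:=\Theta$ and $n:=0$.
>
> 4. While $n<H$:
>    - (a) Set $n:=\min\{2n+1,H\}$. Partition $U$ into as few cells of $\operatorname{dist}_n$-diameter at most $\varepsilon$ as possible. Choose a representative of each cell.
>    - (b) For each pair of representatives, take a policy and an event attaining their distance. Run that experiment $k$ times and record the frequency of the event.
>    - (c) Keep the cells whose representative predicts all these frequencies to within $2\varepsilon$. If none remains, act arbitrarily for the rest of the trial.
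> 5. Choose $\theta\in U$ and a policy $\pi$ maximizing $P^\pi_\theta\{\text{outcome}\in\mathcal L\}$. Keep repeating this experiment.

*Figure 1: The StopLoss algorithm.*

## 4. Analysis of StopLoss (Proofs of Theorem 2 and Corollary 4)

In this section we assume Theorems 3 and 8, which are proved in Sections 5 and 6. We show that some policy survives the stopping rule, that Pursue meets every feasible target, and that few targets are infeasible. Write $Y_t:=\sum_{u\le t}(r_u-\rho^*)$.

### 4.1 A Policy that Survives

**Lemma 9** *For every $H$ there are an initial state and a deterministic policy for which, with probability at least $1/2$, we have $-24\Phi(H)<Y_t<3\Phi(H)$ for all $t\le H$.*

**Proof** Take a state maximizing $V_H(s)$ and an optimal deterministic policy for it. Then $\mathbb EY_H\ge0$ by the definition of $\rho^*$. Let $\tau$ be the first time with $Y_\tau\le-24\Phi(H)$, or $H$ if there is none, and let $q$ be the probability that there is one. Applying Theorem 3 before and after $\tau$ gives
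$$0\le\mathbb EY_\tau+\mathbb E[Y_H-Y_\tau]\le(-24q+3+3)\,\Phi(H).$$
So $q\le1/4$. By Theorem 3, the upper limit is also reached with probability at most $1/4$. ∎

**Proof of Corollary 4** Theorem 3 gives $V_n(b)\le n\rho^*+3\Phi(n)$. For the other direction, make $S$ lazy steps and run the policy of Lemma 9 with $H=n$. Start over whenever it has lost $24\Phi(n)$. Each attempt is the last with probability at least $p/2$, so
$$V_n(b)\ge n\rho^*-\tfrac2p\big(24\Phi(n)+1+S\big).\qquad∎$$

### 4.2 Feasible Targets Are Met

**Lemma 10** *Let $T$ be large, $H\le T$ and $g\le\rho^*$. Whatever happened before it, a trial with these parameters is aborted with probability at most $T^{-3}$.*

**Proof** Imagine Pursue running without interruption. Initially $U$ has $\operatorname{dist}_0$-diameter zero. Two representatives kept in Step 4(c) are at distance at most $4\varepsilon$, so the new set $U$ has diameter at most $6\varepsilon$. By Theorem 8 and the monotonicity of $\operatorname{dist}_n$ in $n$, every partition has at most $T^\kappa$ cells. Step 4 therefore makes $O(kT^{2\kappa}\log T)$ experiments.

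By (R) and the Azuma-Hoeffding inequality, each frequency is within $\varepsilon$ of its probability under $\theta^*$, except with probability $e^{-\Omega(k)}$. If all frequencies are this accurate, $\theta^*$ is never discarded.

Since $g\le\rho^*$, Lemmas 7 and 9 give an experiment of horizon $H$ whose outcome lies in $\mathcal L$ with probability at least $p/2$. The model chosen in Step 5 is within $6\varepsilon$ of $\theta^*$. By (R), the experiment chosen there has its outcome in $\mathcal L$ with probability at least $p/2-13\varepsilon\ge p/4$. Such an outcome has length $H$. So, except with probability $e^{-\Omega(k)}$, at least $H$ steps have passed after $k$ repetitions.

Outside an event of probability at most $T^{-3}$, the first $H$ steps thus meet at most $T^{3\kappa}$ experiments. Each experiment, whether complete or cut short, falls behind the rate $g$ by at most $Sk+27\Phi(H)+1$, including its shuffle. The total is at most $T^{5\kappa}\sqrt H$. ∎

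### 4.3 Summing over Trials

A trial with parameter $H$ starts after at least $H-1$ steps, so $H\le T$ always. There are at most $T$ trials. By Lemma 10 and Theorem 3, the following both hold with probability at least $1-1/T$:

- No trial with $g\le\rho^*$ is aborted.
- No completed trial earns more than $\rho^*H+B\sqrt H$.

On this event $u\ge\rho^*$ throughout. A trial that is completed without abort shows $u\le\rho^*+3B/\sqrt H$. After $H$ is doubled, this reads $u<\rho^*+5B/\sqrt H$, which also holds initially. Each abort lowers $u$ by $B/\sqrt H$, so there are at most five trials for each value of $H$.

The regret of the first $t$ steps of a trial is at most $(\rho^*-g)t+B\sqrt H+1\le3B\sqrt H$. Summing over $H=1,2,4,\dots$, the regret at every time up to $T$ is at most
$$52B\sqrt T=52\,T^{1/2+5\kappa}.\tag{1}$$

### 4.4 Completing the Proof of Theorem 2

Let $T_i$ be a threshold beyond which (1) holds for $i$ states, diameter $i(i+1)$ and exponent $1/i$. The algorithm $\mathfrak A$ works in phases of lengths $2^j$. In phase $j$ it runs StopLoss with these parameters, for the largest $i\le j$ such that $T_i\le2^j$. It acts arbitrarily if there is no such $i$.

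This index $i$ tends to infinity with $j$. Once $i\ge\max\{S,D,5/\kappa\}$, any initial part of phase $j$ has expected regret at most $52\cdot2^{j(1/2+\kappa)}+1$ for every $M\in\mathcal M(S,D)$. The earlier phases contribute a constant that does not depend on $M$. Summing over phases proves the theorem. ∎

## 5. Fluctuations of the Reward (Proof of Theorem 3)

We compare the given process with one started by an outsider, who draws the state from a fixed distribution $\nu$. The outsider cannot profit by stopping cleverly. The given process can, but only at scales on which its predictions differ from the outsider's, and at any moment there are boundedly many such scales. On all other scales, a climb of height $x$ takes about $x^2$ steps, as for a random walk.

### 5.1 The Outsider

**Lemma 11** *There is a distribution $\nu$ with all entries at least $p$ such that $\mathbb E_\nu Y_\tau\le S$ for every policy and every bounded stopping time $\tau$.*

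**Proof** Consider the vectors $(\mathbb E_sY_\tau)_s$ obtained from randomized policies and bounded randomized stopping times. They form a convex set. Suppose one of them has all entries at least $c>0$, with $\tau\le n_0$. Repeating that strategy gives $V_n(s)\ge n\rho^*+cn/n_0-n_0$, contrary to the definition of $\rho^*$.

So the set misses the open positive orthant. By separation there is a distribution $\nu_0$ with $\mathbb E_{\nu_0}Y_\tau\le0$ for all strategies. Let $\nu$ be the result of $S$ lazy steps from $\nu_0$. These steps lose at most $S$, and Lemma 7 gives $\nu\ge p$. ∎

Fix $n$, an initial distribution and a policy, which we may take to be deterministic. All stopping times below are at most $n$, and we condition only on histories of positive probability. Set $\Lambda:=10/p$. Choose $\Gamma\ge10^5\Lambda^2$ so large that
$$\beta:=\frac{\Gamma^2}{5000\Lambda^2}\quad\text{satisfies}\quad\beta^{1/2+\kappa}\ge\Gamma .$$
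The scales are $x_j:=10S\,\Gamma^j$ for $j\ge0$. Recall that $Y$ has increments in $[-1,1]$.

### 5.2 Few Scales Are Profitable

For a history $h$ of length $\sigma$, let $G_j(h)$ be the maximum of $\mathbb E[Y_\tau-Y_\sigma\mid h]$ over stopping times $\tau\ge\sigma$ such that $|Y_t-Y_\sigma|<2x_{j+1}$ for $\sigma\le t<\tau$. Call $h$ *$j$-hot* if $G_j(h)\ge\Lambda x_j$.

**Lemma 12** *Each history is $j$-hot for at most $L:=\lceil8\Gamma^2\log(1/p)\rceil$ values of $j$.*

**Proof** Let $P$ be the law of the continuation of $h$. Let $Q$ be its law when the policy continues as after $h$, but the state at time $\sigma$ is drawn from $\nu$. Then $Q\ge pP$, so $\operatorname{KL}(P\|Q)\le\log(1/p)$.

Let $\tau_j$ be the first time with $|Y_t-Y_\sigma|\ge2x_j$, or $n$ if there is none. Let $\mathcal F_j$ be the history up to $\tau_j$. Let $\xi_j$ be the total variation distance between the laws, under $P$ and $Q$, of $\mathcal F_{j+1}$ given $\mathcal F_j$. The chain rule and Pinsker's inequality give
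$$2\sum_j\mathbb E_P\,\xi_j^2\le\log(1/p).\tag{2}$$

Let $\tau\le\tau_{j+1}$ attain $G_j(h)$, and put $Z:=Y_{\tau\vee\tau_j}-Y_{\tau_j}$. Then $|Z|\le5x_{j+1}$ and $\mathbb E_PZ\ge G_j(h)-3x_j$. The outsider may wait until $\tau_j$, losing at most $3x_j$, and continue until $\tau\vee\tau_j$ only if $\mathbb E_Q[Z|\mathcal F_j]>0$. By Lemma 11 and $Q\ge pP$,
$$S+3x_j\ \ge\ \mathbb E_Q\big[\mathbb E_Q[Z|\mathcal F_j]^+\big]\ \ge\ p\big(G_j(h)-3x_j-10x_{j+1}\mathbb E_P\xi_j\big).$$
Thus $G_j(h)\le7x_j/p+10\Gamma x_j\mathbb E_P\xi_j$. If $h$ is $j$-hot, it follows that $\mathbb E_P\xi_j\ge1/(4\Gamma)$. Now apply (2). ∎

### 5.3 Climbing Takes Time

A *$j$-block* is a history $h$, of length $\sigma$ say, together with a stopping time $\tau\ge\sigma$ such that $|Y_t-Y_\sigma|<x_j$ for $\sigma\le t<\tau$. Its *duration* is $\mathbb E[\tau-\sigma\mid h]$. It is *rising* if
$$\mathbb P\{Y_\tau-Y_\sigma\ge x_j\mid h\}\ge1/4 .$$
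Let $\mathcal T(j,l)$ be the least duration of a rising $j$-block in which every history $h_t$, $\sigma\le t<\tau$, is $i$-hot for at most $l$ values $i<j$. It is infinite if there is no such block, in particular for $l<0$.

**Lemma 13** $\mathcal T(j,l)\ge\beta^{\,j-l}$.

**Proof** We have $\mathcal T(0,l)\ge x_0/4\ge1$. So it suffices to show
$$\mathcal T(j+1,l)\ge\min\{\mathcal T(j,l-1),\ \beta\,\mathcal T(j,l)\}.\tag{3}$$

Take a rising $(j+1)$-block $(h,\tau)$ as in the definition of $\mathcal T(j+1,l)$. Condition on $h$ and write $x=x_j$. For $\sigma\le t\le\tau$ let
$$G_t:=\max_{t\le\tau'\le\tau}\mathbb E[Y_{\tau'}-Y_t\mid h_t]\ge0,$$
where $\tau'$ ranges over stopping times. Then $Y+G$ is a supermartingale (the Snell envelope) and $G_\tau=0$. If $t<\tau$ and $G_t\ge\Lambda x$, then $h_t$ is $j$-hot.

Cut $[\sigma,\tau]$ into consecutive $j$-blocks as follows.

- A block starting with $G_t<2\Lambda x$ is *cold*. It ends when $Y$ has moved by at least $x$, or at $\tau$.
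- Any other block is *hot*. It ends when $Y$ has moved by at least $x$, or when $G<\Lambda x$.

Let $N_c$ and $N_h$ be the expected numbers of rising cold and rising hot blocks. Let $N'_c$ and $N'_h$ be those of the cold and hot blocks that are not rising. All histories within a hot block are $j$-hot, so a rising hot block has duration at least $\mathcal T(j,l-1)$. A rising cold block has duration at least $\mathcal T(j,l)$. Hence (3) holds if $N_h\ge1$. We assume $N_h<1$ and show $N_c\ge\beta$.

Put $W:=Y+\min\{G,2\Lambda x\}$. Over a cold block, the expected change of $W$ is at most zero. Over a hot block, $W$ increases by at most $1.1x$, and it decreases by at least $x$ unless $Y$ rises by $x$. So its expected change over a hot block that is not rising is at most $-0.4x$. Since $W_\tau-W_\sigma\ge-2\Gamma x$, we get $N'_h\le8\Gamma$.

Over a cold block that is not rising, the expected change of $Y$ is at most $-0.4x+2xe$, where $e$ is the conditional probability that this block is the last one. Since $Y_\tau-Y_\sigma\ge-(\Gamma+1)x$,
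$$0.4N'_c\le1.1(N_c+N_h+N'_h)+\Gamma+3 .$$
The expected number of all blocks therefore satisfies $\bar N\le4N_c+40\Gamma$.

Finally, take the Doob decomposition of $W$ along the blocks. The increments of $W$ are at most $3\Lambda x$ in absolute value, and its drift is positive only on rising hot blocks. With probability at least $1/4$ we have $W_\tau-W_\sigma\ge\Gamma x/2$. Hence
$$\frac{\Gamma x}8\le\mathbb E(W_\tau-W_\sigma)^+\le3\Lambda x\sqrt{\bar N}+1.1x .$$
This gives $\bar N\ge\Gamma^2/(729\Lambda^2)$. As $\Gamma\ge10^5\Lambda^2$, it follows that $N_c\ge\beta$. ∎

### 5.4 Completing the Proof of Theorem 3

Let $J$ be least with $\beta^{J-L}>n$, and let $x=x_J$. Then $x+1\le\Phi(n)$ for $C_0:=11S\,\Gamma^{L+1}$. By Lemmas 12 and 13, no $J$-block is rising.

Cut the process each time $Y$ has moved by at least $x$. Consider $2^{Y/(x+1)}$ at these times, and set it to zero once no further move is completed. This is a supermartingale, since $\frac14\cdot2+\frac34\cdot2^{-10/11}<1$. If $Y$ reaches $(i+1)(x+1)$, the supermartingale has reached $2^i$. This has probability at most $2^{-i}$. ∎

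## 6. Few Models Remain (Proof of Theorem 8)

The likelihood of a history is a polynomial in $\theta$ of degree up to about $T$. We show that, on a large subset of $U$, its logarithm is usually close to a polynomial of *bounded* degree and hardly varies.

The proof is an induction on the number of states that a path may use at each time. Section 6.2 passes from likelihoods at width $w-1$ to normalized likelihoods at width $w$. Section 6.3 restores the normalization, using the agreement of the models in $U$. No threshold for $T$ below depends on $n$, $\mathcal L$, $U$ or a policy.

### 6.1 Tame Functions and Corridors

Write $\operatorname{osc}_Uf=\max_Uf-\min_Uf$. A function $F$ on $U$ is *$(\gamma,K,\delta)$-tame* if it is identically zero, or if it is positive and

- $\operatorname{osc}_U\log F\le T^{-\gamma}$, and
- $\log F$ is within $T^{-K}$, on $U$, of a polynomial of degree at most $\delta$.

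Tameness passes to subsets of $U$ and to reciprocals of positive functions. We need three facts about polynomials, proved in Appendix A.

**Lemma 14** *Given $0<\gamma\le1$, $K\ge2$ and $\delta$, there is $\delta'\ge\delta$ such that the following holds for large $T$. Any nonnegative linear combination of products of at most $\log^3T$ functions that are $(\gamma,K,\delta)$-tame is $(\gamma/2,K-1,\delta')$-tame.*

**Lemma 15** *For every finite nonempty $U\subset\mathbb R^d$ and every $R\ge1$ there is $U'\subseteq U$ with $|U'|\ge c(d,\delta)R^{-d}|U|$ such that $\operatorname{osc}_{U'}f\le R^{-1}\operatorname{osc}_Uf$ for all polynomials $f$ of degree at most $\delta$.*

**Lemma 16** *Let $\gamma>0$, $0<\varphi<1$ and $\delta$ be given, and let $T$ be large. Every nonempty $U\subseteq\Theta$ has a subset $U'$ with $|U'|\ge c(d,\delta,\gamma,\varphi)|U|$ and the following property. Every polynomial $f$ of degree at most $\delta$ satisfies $|f|\ge T^{-\gamma}\max_{U'}|f|$ on all but a fraction $\varphi$ of $U'$.*

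A *corridor of width $w$* consists of an initial state $s_0$, a deterministic policy, and a set $W(h)$ of exactly $w$ states for each nonempty history $h$. We consider only histories consistent with the policy. Along such a history put $W_0=\{s_0\}$ and $W_t=W(h_t)$. For $u<v$ define
$$Z^\theta_{u,v}(x,y):=\sum\ \prod_{t=u}^{v-1}\theta(x_{t+1},o_{t+1}|x_t,a_{t+1}).$$
The sum is over paths from $x_u=x$ to $x_v=y$ with $x_t\in W_t$ for $u<t<v$. Let $Z^\theta_{u,u}$ be the identity matrix. Set
$$\alpha^\theta_t(y):=Z^\theta_{0,t}(s_0,y),\qquad|\alpha^\theta_t|:=\sum_y\alpha^\theta_t(y).$$
The *$\theta$-weight* of a history of length $t$ is $|\alpha_t^\theta|$, and the weight of a set of histories is the sum of their weights. The extensions of a history to any fixed length have at most its weight in total.

**Proposition 17** *Let $0\le w\le S$, $0<\kappa\le1$ and $K\ge1$. There are $\gamma\in(0,1]$ and $\delta$ such that the following holds for large $T$. Every nonempty $U\subseteq\Theta$ of $\operatorname{dist}_n$-diameter at most $6\varepsilon$ has a subset $U'$ with $|U'|\ge T^{-\kappa}|U|$ such that:*

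*(i) Each coordinate of $\theta$ is $(\gamma,K,\delta)$-tame on $U'$.*

*(ii) For every corridor of width $w$ and every $\theta\in U'$, the admissible histories at which some $\alpha_t(y)$ is not $(\gamma,K,\delta)$-tame on $U'$ have $\theta$-weight at most $T^{-K}$.*

For $w=0$, each $\alpha_t(y)$ is constant or a coordinate, so only (i) needs proof. Put $\gamma=\kappa/(2d)$. Divide the range of the logarithm of each coordinate into intervals of length $T^{-\gamma}$. This gives at most $T^\kappa$ boxes. Let $U'$ be the largest intersection of $U$ with a box. Taylor expansion of the logarithm gives (i).

Now let $w\ge1$. We may assume $K\ge2d+20$. Apply the proposition for width $w-1$ with $\kappa/2$ and $9K$, obtaining $\gamma_0$, $\delta_0$ and $U_0\subseteq U$. Call a function *$i$-tame* if it is $(2^{-i}\gamma_0,\,2K-i,\,\delta_i)$-tame on $U_0$, where the $\delta_i$ come from repeated use of Lemma 14. Thus that lemma turns $i$-tame functions into $(i+1)$-tame ones. Set $\delta:=\delta_8$.

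### 6.2 The Normalized Likelihoods

Fix a corridor of width $w$, and put $b^\theta_t(y):=\alpha^\theta_t(y)/|\alpha^\theta_t|$. Call a history of length $t$ *regular* if $b_u(y)$ is $6$-tame for all $u\le t$ and all $y$.

**Lemma 18** *For every $\theta_0\in U_0$, the irregular admissible histories have $\theta_0$-weight at most $T^{-K-1}$.*

**Proof** A superscript $0$ stands for $\theta_0$. Put $\omega_{u,v}:=|\alpha^0_v|/|\alpha^0_u|$. All entries of a model lie in $[1/N,1]$, so for $u<v$, changing one argument of $Z^\theta_{u,v}$ changes its value by a factor of at most $N$. Hence
$$\alpha^0_u(x)\ge\frac{|\alpha^0_u|}{SN}\quad(x\in W_u),\qquad Z^0_{u,v}(x,y)\ge\frac{\omega_{u,v}}{SN^2}\quad(u<v).\tag{4}$$
The *backward chain* has the transition probabilities
$$R_{u,v}(y,x):=\frac{\alpha^0_u(x)Z^0_{u,v}(x,y)}{\alpha^0_v(y)}\qquad(x\in W_u),$$
and $R_{u,v}(y,x):=0$ for $x\notin W_u$.

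*Narrower corridors.* An *anchor* is a pair $(i,z)$ of a time $i\ge1$ and a state. For $v\ge i$ put $f_v(y):=R_{i,v}(y,z)$. Let $s^+_v$ and $s^-_v$ maximize and minimize $f_v$ on $W_v$, with ties broken in a fixed order. These states depend only on $h_v$.

For $i-1\le v<v'$, define $Z^{\pm,\theta}_{v,v'}$ like $Z^\theta_{v,v'}$, but with $s^\pm_t$ removed from each $W_t$. For fixed $h_v$ and $x$, the function $Z^{\pm}_{v,v'}(x,\cdot)$ is the vector $\alpha$ of a corridor of width $w-1$. It is evaluated at a subword of the history, which is admissible. So the induction hypothesis applies to it.

*Exceptional histories.* Call an admissible $h_t$ *exceptional* if, for some $v<v'\le t$, some states $x,y$ and some $\theta\in U_0$, one of the following holds.

- **(E1)** $Z^\theta_{v,v'}(x,y)>T^{2K}\omega_{v,v'}$.
- **(E2)** For some anchor and sign, $Z^\pm_{v,v'}(x,y)$ is not $0$-tame and $Z^{\pm,\theta}_{v,v'}(x,y)>T^{-7K}\omega_{v,v'}$.

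Fix all these parameters, including $t$, and fix $h_v$. The histories of length $t$ extending $h_{v'}$ have $\theta_0$-weight at most $|\alpha^0_v|\,\omega_{v,v'}$. The sum of $\omega_{v,v'}$ over the continuations satisfying (E1) is at most $T^{-2K}$, because the corresponding sum of $Z^\theta_{v,v'}(x,y)$ is at most one. For (E2) it is at most $T^{7K}T^{-9K}$, by induction. Summing over $h_v$ and the parameters, the exceptional histories have weight at most $T^{2d+5-2K}\le T^{-K-1}$.

Prefixes of a history that is not exceptional are not exceptional. So it remains to show that $b_t(y)$ is $6$-tame at such a history $h_t$. This is trivial for $t=0$.

*Cutting into pieces.* Put $t_0=t$. Given $t_j>0$, let $t_{j+1}$ be the largest $u<t_j$ such that every column of $R_{u,t_j}$ has oscillation at most $1/S$ over $y\in\mathcal S$. The index $u=0$ qualifies. Any two rows of $R_{t_{j+1},t_j}$ are then within total variation distance $1/2$.

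*Each piece is tame.* Let $[u,u']=[t_{j+1},t_j]$ and $x\in W_u$. We claim that $Z_{u,u'}(x,y)$ is $2$-tame. If $u'=u+1$, it is a coordinate. Otherwise, by the maximality of $u$, some column $R_{u+1,u'}(\cdot,z)$ has maximum $m^+$ and minimum $m^-$ with $m^+-m^->1/S$. Use the anchor $(u+1,z)$. For $u<v<u'$, the entries of that column are averages of $f_v$ over $W_v$. Therefore
$$f_v(s^+_v)\ge m^+,\qquad f_v(s^-_v)\le m^-.$$

Along a path, *mark* the first interior time $v$ at which it is in $s_v^+$, then the first later interior time at which it is in $s_v^-$, and so on alternately. The total weight of the paths with prescribed marks $v_1<v_2<\dots$ is a product
$$Z^+_{u,v_1}(x,s^+_{v_1})\;Z^-_{v_1,v_2}(s^+_{v_1},s^-_{v_2})\cdots$$
whose last factor ends at $(u',y)$. Let $F$ be the sum of those products that have at most $k$ marks and only $0$-tame factors. It is $1$-tame. We bound the other paths for every $\theta\in U_0$.

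First consider paths with a factor that is not $0$-tame. Bound that factor using the failure of (E2), and bound the parts before and after it using the failure of (E1). These paths have total weight at most
$$2S^2T^2\,T^{4K-7K}\,\omega_{u,u'}\le T^{-2K-5}\omega_{u,u'}.$$

Next consider paths with more than $k$ marks and only $0$-tame factors, and cut them at the $k$-th mark. The product of the first $k$ factors is at most twice its value at $\theta_0$. By (4) and the failure of (E1), the total weight of all completions is at most $SN^2T^{2K}$ times its value at $\theta_0$. So we must bound the weight under $\theta_0$ of the paths with at least $k$ marks.

Along the backward chain $(X_v)$ started from $y$ at time $u'$, the values $f_v(X_v)$ form a martingale in $[0,1]$. From a value at most $m^-$, it reaches $m^+$ with probability at most $m^-/m^+\le1-1/S$. Having $k$ marks requires at least $k/2-1$ such upcrossings, which has probability at most $(1-1/S)^{k/2-1}$ (cf. Dubins, 1962). The weight of a path is its probability times $\alpha^0_{u'}(y)/\alpha^0_u(x)\le SN\omega_{u,u'}$. Since $k\ge\log^2T$, the second class also has $\theta$-weight at most $T^{-2K-5}\omega_{u,u'}$.

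By (4), $F(\theta_0)\ge\omega_{u,u'}/(2SN^2)$, so $F\ge\omega_{u,u'}/(4SN^2)$ on $U_0$. Thus $Z_{u,u'}(x,y)/F$ lies in $[1,1+T^{-2K}]$ and is $0$-tame. This proves the claim.

*Only the last $k$ pieces matter.* If there are at most $k$ pieces, $\alpha_t(y)$ is $3$-tame. Otherwise let $u=t_k$, and for $v\in\{t_0,\dots,t_k\}$ put
$$\tilde\alpha^\theta_v(y):=\sum_{x\in W_u}\alpha^0_u(x)Z^\theta_{u,v}(x,y).$$
These functions are $3$-tame. The stochastic matrices
$$\tilde R_j(y,x):=\tilde\alpha^\theta_{t_{j+1}}(x)\,Z^\theta_{t_{j+1},t_j}(x,y)\big/\tilde\alpha^\theta_{t_j}(y)\qquad(x\in W_{t_{j+1}})$$
agree with $R_{t_{j+1},t_j}$ entrywise up to a factor $1+o(1)$. So their rows are within total variation distance $2/3$ of each other. The rows of $\tilde R:=\tilde R_0\cdots\tilde R_{k-1}$ are therefore within $(2/3)^k$. Now
$$\frac{\alpha^\theta_t(y)}{\tilde\alpha^\theta_t(y)}=\sum_{x\in W_u}\tilde R(y,x)\,\frac{\alpha^\theta_u(x)}{\alpha^0_u(x)},$$
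and the last ratio varies over $x$ by a factor of at most $N^2$. Hence the left side varies over $y$ by a factor of at most $1+N^2(2/3)^k\le1+T^{-2K}$.

In either case, $\alpha^\theta_t(y)$ is a $4$-tame function times a positive factor that does not depend on $y$. This factor cancels in $b_t(y)$, which is therefore $6$-tame. ∎

### 6.3 Restoring the Normalization

Put $J:=\lceil500/p\rceil$ and $\Xi:=T^{\kappa/(12dJ)}$. Using Lemmas 16 and 15 alternately, choose
$$U_0\supseteq U_1\supseteq\dots\supseteq U_J\supseteq U_{J+1}=:U'$$
such that, for $1\le i\le J$ and every polynomial $f$ of degree at most $\delta$,
$$|f|\ge\Xi^{-1}\max_{U_i}|f|\quad\text{on all but a fraction }\tfrac1{8J}\text{ of }U_i,\tag{5}$$
$$\operatorname{osc}_{U_{i+1}}f\le\Xi^{-3}\operatorname{osc}_{U_i}f.\tag{6}$$
Then $|U'|\ge c\,\Xi^{-3dJ}|U_0|\ge T^{-\kappa}|U|$. These sets do not depend on the corridor.

Fix a corridor and $\theta_0\in U'$. Define
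$$c^\theta_t:=\sum_{y\in W_t}b^\theta_t(y),\qquad\lambda^\theta_t:=-\log c^\theta_t,\qquad q^\theta_t(o):=\frac1{c^\theta_t}\sum_{y\in W_t}\sum_{y'}b^\theta_t(y)\,\theta(y',o|y,a_{t+1}).$$
Each $q^\theta_t$ is a probability distribution on observations. Let $Q_\theta$ be the law of the process that draws its observations from these distributions. We have
$$\alpha^\theta_t(y)=b^\theta_t(y)\prod_{u<t}e^{-\lambda^\theta_u}\,q^\theta_u(o_{u+1}).\tag{7}$$
At a regular history, $c_t$ and $q_t(o)$ are $8$-tame. Moreover $(1-c_t^\theta)/c_t^\theta$ is at most twice its value at $\theta_0$. Since $\log(1+2z)\le2\log(1+z)$, this gives
$$0\le\lambda^\theta_t\le2\lambda^{\theta_0}_t\qquad(\theta\in U_0).\tag{8}$$

Divide the process into consecutive *rounds*. A round starts at a regular admissible history $h_v$ that is not terminal. Put
$$\zeta_t(\theta):=\sum_{u=v}^{t-1}\log\frac{q^\theta_u(o_{u+1})}{q^{\theta_0}_u(o_{u+1})}.$$
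The round ends at the first $t>v$ at which one of the following holds:

- (a) $h_t$ is terminal or irregular. In this case no further round starts.
- (b) $\sum_{u=v+1}^t\lambda^{\theta_0}_u\ge1$.
- (c) $\max_{U_J}|\zeta_t|\ge\Xi^2$. We call this an *alarm*.

Throughout the round, $\zeta_t$ has increments at most $1$ in absolute value. It is also within $0.1$, on $U_0$, of a polynomial of degree at most $\delta$.

**Lemma 19** *Given $h_v$, the round ends with an alarm with $Q_{\theta_0}$-probability less than $1/2$.*

**Proof** All probabilities are conditional on $h_v$. Let $\pi$ be the continuation of the policy after $h_v$. The possible words of the round are admissible, and none is a prefix of another. So any set $E$ of them is also an event in the experiment with policy $\pi$ and horizon $n$.

By (7), (8) and (b), such a word, ending at time $t$, has $Q_\theta$-probability at most $e^2|\alpha^\theta_t|/(c^\theta_v|\alpha^\theta_v|)$. The ratio is at most the largest probability of this word under $\theta$ from any single initial state. Initial probabilities are at least $p/2$, so
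$$Q_\theta(E)\le\tfrac{15}p\,P^\pi_\theta(E)\le\tfrac{15}p\big(P^\pi_{\theta_0}(E)+6\varepsilon\big)\qquad(\theta\in U_0).\tag{9}$$

Suppose an alarm has probability at least $1/2$. Let $\sigma_i$ be the first time in the round with $\max_{U_i}|\zeta_t|\ge\Xi^2$. If there is an alarm, all of $\sigma_1\le\dots\le\sigma_J$ occur. At time $\sigma_i$, (5) shows that $|\zeta|\ge\Xi/2$ on all but a fraction $1/(8J)$ of $U_i$. At the same time $|\zeta|\le\Xi^2+1$ on $U_i$ and $\zeta(\theta_0)=0$, so (6) shows that
$$|\zeta_{\sigma_i}|\le\log2\quad\text{on }U_{i+1}.\tag{10}$$

Choose $\theta_i$ uniformly from $U_i$ for $1\le i\le J$. Let $F_i$ be the event that, for all $j\le i$, the time $\sigma_j$ occurs and $\zeta_{\sigma_j}(\theta_j)\le-\Xi/2$. Let $F_0$ be the sure event. Since $e^{\zeta(\theta)}$ is a likelihood ratio, $\zeta_{\sigma_j}(\theta_j)\ge\Xi/2$ has $Q_{\theta_0}$-probability at most $e^{-\Xi/2}$. Averaging shows that, for some choice of the $\theta_i$,
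$$Q_{\theta_0}(F_J)\ge\tfrac12-J\big(\tfrac1{8J}+e^{-\Xi/2}\big)\ge\tfrac14 .$$

Fix this choice. The event $F_i$ is decided at time $\sigma_i$. By (10) we have $Q_{\theta_i}(F_{i-1})\ge1/8$, while the definition of $F_i$ gives $Q_{\theta_i}(F_i)\le e^{-\Xi/2}$. So the disjoint events $E_i:=F_{i-1}\setminus F_i$ satisfy $Q_{\theta_i}(E_i)\ge1/9$. Summing (9) over $i$ gives
$$\frac J9\le\frac{15}p(1+6\varepsilon J)=\frac{15}p+0.075J,$$
which contradicts $J\ge500/p$. ∎

We can now finish the proof of Proposition 17. Discard the irregular histories. Among the regular admissible histories $h_t$, discard two further kinds.

- Those with $\sum_{u<t}\lambda^{\theta_0}_u>k$. By (7), their $\theta_0$-weight is at most $e^{-k}$ for each $t$.
- The remaining ones in which at least $8k$ rounds end before time $t$. At most $k$ of these rounds end by (b), so at least $7k$ of the first $8k$ end with an alarm. By Lemma 19 and the Azuma-Hoeffding inequality, this has $Q_{\theta_0}$-probability at most $e^{-2k}$. By (7), the same bound holds for the weight, for each $t$.

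Together with Lemma 18, the discarded weight is at most $T^{-K}$.

For each remaining history with $t\ge1$, (7) shows that $\log\alpha_t(y)$ is within $(2T+1)T^{8-2K}\le T^{-K-1}$ of a polynomial of degree at most $\delta$. The history meets at most $8k$ rounds. So by (7) and (8), for $\theta\in U_J$,
$$\big|\log\alpha^\theta_t(y)-\log\alpha^{\theta_0}_t(y)\big|\le8k(\Xi^2+1)+k+1\le10k\,\Xi^2.$$
Applying (6) to the polynomial gives
$$\operatorname{osc}_{U'}\log\alpha_t(y)\le21k/\Xi+2T^{-K-1}\le\Xi^{-1/2}.$$
As $\theta_0\in U'$ was arbitrary, (ii) holds with $\gamma=\min\{\gamma_0,\kappa/(24dJ)\}$. Property (i) is inherited from $U_0$. ∎

### 6.4 Completing the Proof of Theorem 8

We may assume $\kappa\le1$. Apply Proposition 17 with $w=S$, $K=1$ and $\kappa/2$. Remove the resulting subset from $U$ and repeat. After $O(T^{\kappa/2}\log T)\le T^\kappa$ steps nothing is left. We claim that the removed subsets are the required cells.

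At width $S$, the value $\alpha^\theta_t(y)$ is the probability of the history together with the final state $y$. Run any policy from any state and stop it at an admissible history. By (ii), the laws of the history and the final state under two models of one cell differ by $O(T^{-\gamma})$ in total variation.

An experiment of horizon $2n+1$ consists of drawing the initial state, at most two such runs, and at most one further step. By (i), the first and last parts also differ by $O(T^{-\gamma})$. Coupling the parts in turn gives $\operatorname{dist}_{2n+1}=O(T^{-\gamma})\le\varepsilon$ on each cell. ∎

## 7. The Lower Bound (Proof of Theorem 5)

Fix an integer $L\ge1$ and let $\eta:=1/(8\sqrt L)$. The POMDP $M_0$ has states $+$ and $-$. Its observation is the reward, which is $0$ or $1$. There are two actions.

- *Stay* keeps the state and pays $1$ with probability $\frac12\pm\eta$, according to the state.
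- *Redraw* pays $0$ and draws a new state uniformly.

The diameter is $2$, and $\rho^*(M_0)=\frac12+\eta$. Given the state and the action, the expected regret of a step is nonnegative, and it is at least $2\eta$ in state $-$.

**Lemma 20** *Suppose that the state of $M_0$ is uniform given the history. Then every algorithm has expected regret at least $\sqrt L/16$ in the next $L$ steps.*

**Proof** Compare the joint law of states, actions and observations in these steps with the law for $\eta=0$. The relative entropy is at most $4\eta^2L=1/16$, so the total variation distance is at most $1/4$. For $\eta=0$ the state is uniform at every step. Hence in $M_0$ each step starts in state $-$ with probability at least $1/4$. The regret is at least $2\eta L/4=\sqrt L/16$. ∎

Taking $L=T$ proves Theorem 5. Since $V_L(+)=L\rho^*$, the example also shows that the span of $V_L$ over initial distributions is not bounded in terms of $S,A,O,D$.

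## 8. Regret Bounds for Changing POMDPs (Proof of Theorem 6)

Part (a) is the restart argument of Jaksch et al. (2010). Let $m=\lceil(T/\ell)^{2/3}\rceil$, and assume $\kappa\le1/2$. At most $\ell$ periods contain a change or are incomplete, and together they cost at most $\ell m$. Theorem 2 applies to each of the others, whatever its initial state. The total is at most $\ell m+CTm^{\kappa-1/2}$, as claimed.

For part (b), let $M_1$ be $M_0$ with one modification: redraw pays $1$. Then $\rho^*(M_1)=1$. A change from $M_0$ to $M_1$ can be noticed only by redrawing, and redrawing destroys what has been learned about the state.

Put $q=\lfloor\ell/2\rfloor$, $m=\lfloor(T/q)^{1/3}\rfloor\ge2$ and $L=m^2$. Use the first $qm^3$ steps as $q$ periods, each made of $m$ blocks of length $L$. Choose the kernels independently for each period:

- With probability $1/2$, use $M_0$ throughout the period.
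- Otherwise, choose one of its first $m-1$ blocks uniformly. Use $M_0$ before that block and $M_1$ from that block on.

Keep the last kernel for any remaining steps. There are at most $2q-1\le\ell-1$ changes. The expected regret of every step is nonnegative, so it suffices to bound one period, conditionally on everything before it.

Let $X$ be the number of blocks, among the first $m-1$, that contain a redraw when $M_0$ is used throughout the period.

Suppose $\mathbb EX\ge(m-1)/2$. Apply Lemma 20 after the first redraw in each such block. Each step is counted at most twice. So under $M_0$ the regret of the period is at least
$$\tfrac12\cdot\tfrac{m-1}2\cdot\tfrac m{16}\ge\tfrac{m^2}{128}.$$

Suppose instead $\mathbb EX<(m-1)/2$. The two kernels agree under stay. So when the kernel changes at a random block, that block contains no redraw with probability at least $1/2$. Each of its steps then has expected regret at least $\frac12-\eta\ge\frac14$. The regret of the period is at least $m^2/8$.

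Each of the two kinds of period has probability $1/2$, so in both cases the period costs at least $m^2/256$ in expectation. Since $q\ge\ell/3$ and $m\ge\frac12(T/q)^{1/3}$, the total is at least
$$\frac{qm^2}{256}\ge\frac{\ell^{1/3}T^{2/3}}{1500}.$$
Some fixed sequence of kernels attains at least this average. ∎

## 9. Open Problems

We have determined the minimax exponents, but not the factors hidden in $T^{o(1)}$. Can they be replaced by powers of $\log T$ whose exponents depend on $S$, $A$ and $O$? The question is open for Theorem 3 as well as for Theorem 8.

Our constants pass through $p=(2ADS)^{-S}$ and through $S$ levels of polynomial approximation. It would be interesting to know whether a single exponential in $S$ suffices, and whether the dependence on $D$ can be polynomial for fixed $S$.

Finally, the restart schedule in Theorem 6 uses $\ell$. We do not know the best regret when the state is hidden and the number of changes is unknown.

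## Appendix A. Three Facts about Polynomials

Let $m$ be the number of monomials of degree at most $\delta$ in $d$ variables.

### A.1 Proof of Lemma 14

Ignore the terms that vanish. Each remaining term has the form $c_ie^{f_i+e_i}$, where $c_i>0$ is a constant, $f_i$ is a polynomial of degree at most $\delta$, and
$$|e_i|\le T^{-K}\log^3T,\qquad|f_i|\le2T^{-\gamma}\log^3T\le T^{-\gamma/2}.$$
The logarithm of each term has oscillation at most $T^{-\gamma}\log^3T\le T^{-\gamma/2}$, and hence so has the logarithm of the sum.

Dropping the $e_i$ changes the logarithm of the sum by at most $T^{-K}\log^3T$. Normalize so that $\sum_ic_i=1$. In
$$\log\Big(1+\sum_ic_i(e^{f_i}-1)\Big),$$
replace the exponential and the logarithm by their Taylor polynomials of degree $j=\lceil2K/\gamma\rceil$. The error is $O(T^{-K})$, and the result has degree at most $\delta j^2$. ∎

### A.2 Proof of Lemma 15

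Consider the polynomials of degree at most $\delta$, restricted to $U$ and taken modulo constants. This is a space of dimension at most $m$, with norm $\operatorname{osc}_U$. It has an Auerbach basis $(f_j)$: each $\operatorname{osc}_Uf_j=1$, and every $f$ equals $\sum_jc_jf_j$ plus a constant, with $|c_j|\le\operatorname{osc}_Uf$.

Cut the range of each $f_j$ into intervals of length at most $1/(mR)$, using $O(mR)$ thresholds that $f_j$ does not attain on $U$. Warren (1968) proved that $l\ge d$ real polynomials of degree at most $\delta$ in $d$ variables have at most $(4e\delta l/d)^d$ sign vectors in $\{\pm1\}^l$. So the thresholds divide $U$ into $O(R^d)$ classes. On each class, $\operatorname{osc}f\le\sum_j|c_j|/(mR)\le R^{-1}\operatorname{osc}_Uf$. Take the largest class. ∎

### A.3 Proof of Lemma 16

Let $\psi(\theta)\in\mathbb Z^m$ be the vector of monomials in $N\theta$. Polynomials of degree at most $\delta$ are linear forms in $\psi$. Let $e(U)$ be the dimension of the span of $\psi(U)$. Let $\operatorname{vol}(U)$ be the largest volume of a parallelepiped spanned by $e(U)$ of these vectors. Gram determinants of integer vectors are integers, so
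$$1\le\operatorname{vol}(U)\le(\sqrt m\,N^\delta)^m.$$

Suppose the required property fails on $U$ for some $f$. Replace $U$ by
$$\tilde U:=\{\theta\in U:|f(\theta)|<T^{-\gamma}\max\nolimits_U|f|\},$$
which has more than $\varphi|U|$ elements. If $e(\tilde U)=e(U)$, take a basis attaining $\operatorname{vol}(\tilde U)$, and expand in it a vector $\psi(\theta)$ at which $|f|$ is maximal on $U$. Some coefficient is at least $T^\gamma/m$ in absolute value. Exchanging the corresponding basis vector for $\psi(\theta)$ shows that $\operatorname{vol}(\tilde U)\le mT^{-\gamma}\operatorname{vol}(U)$.

So each replacement lowers the dimension or divides the volume by at least $T^{\gamma/2}$. Since $N=T^2$, the number of replacements is bounded in terms of $d$, $\delta$ and $\gamma$. The final set is the required $U'$. ∎
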